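# How Often Must Near-Optimal Bidirectional Heuristic Search Change Direction?

Claude

*Autonomous unpublished manuscript*

## Abstract

With consistent heuristics, every admissible front-to-end bidirectional search must expand a vertex cover of the Must-Expand Graph. The algorithm NBS builds such a cover with at most $2VC$ expansions, where $VC$ is the minimum size, but it reverses direction after every expansion. This paper asks how many reversals are needed to build the cover. Without heuristics, logarithmically many suffice for a factor of $2+\varepsilon$. With consistent heuristics, we prove that every black-box algorithm with a constant factor, even a randomized one, needs $\Omega(VC)$ reversals in the worst case. For degree $b$ and factor $\rho\to\infty$, the optimal number of reversals per unit of $VC$ is $(1+o(1))/\log_b\rho$. These lower bounds use exponentially large costs, so we also treat integer costs and heuristics with solution cost at most $K$ and $VC\le\nu$. For every fixed factor above 2, and $K\ge\log^2\nu$, the optimal worst-case number of reversals is then $\Theta(\log K\cdot\log(1+\nu/\log K))$.

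## 1 Introduction

A bidirectional search algorithm makes two kinds of decisions: which node to expand, and when to turn from one frontier to the other. The number of expansions is well understood. Chen, Holte, Zilles and Sturtevant [2017] showed that, given consistent heuristics, any admissible front-to-end algorithm must expand a vertex cover of a graph derived from the instance. Their algorithm NBS does so with at most twice the minimum number $VC$ of expansions.

NBS changes direction after every expansion. This is inconvenient when frontiers are kept on disk or expanded in large batches. It also looks unnecessary. In hindsight, a minimum cover can be expanded with a single reversal. Without heuristics, hindsight is not even needed, because the two searches can take turns of geometrically growing length.

In this paper we show that heuristics make frequent reversals unavoidable, and we determine how many are needed. Our results concern black-box front-to-end algorithms on instances with consistent heuristics. As in the guarantee for NBS, work is counted until the cover is complete. All lower bounds hold for randomized algorithms.

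For state spaces of degree at most $b$, an algorithm that uses at most $\rho\,VC$ expansions needs linearly many reversals in the worst case. The best coefficient is $(1+o(1))/\log_b\rho$ as $\rho$ grows, and NBS with lookahead attains it. An algorithm limited to $r$ reversals needs at least $\frac14 b^{\lfloor(\nu-2)/(r+2)\rfloor}$ expansions on some instance that NBS solves completely with $4\nu$ expansions. If the degree is unbounded, then any expansion bound that depends only on $VC$ requires $VC-O(1)$ reversals in the worst case, and $VC$ reversals suffice.

The instances behind these bounds have exponentially large costs. We further show that this is essential. For integer costs and heuristics, with solution cost at most $K$, we give an algorithm that uses $(2+\varepsilon)VC$ expansions and, for fixed $\varepsilon$, $O(\log K\cdot\log(1+VC/\log K))$ reversals. It needs to know neither $K$ nor $VC$. We prove that its worst case is optimal up to a constant factor when $K$ is at least the squared logarithm of the bound on $VC$.

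## 2 Related Work

Pohl [1971] chooses a direction anew for each expansion. Perimeter search [Dillenburg and Nelson, 1994] searches in one direction and then in the other, and Kaindl and Kainz [1997] developed this approach for front-to-end heuristics. Shaham et al. [2017] showed that a minimum cover is described by a threshold on path cost in each direction, which is why one reversal suffices in hindsight. DVCBS [Shperberg et al., 2019] expands clusters of nodes but has no worst-case guarantee. Parallel external-memory search [Siag et al., 2024] chooses a direction once per bucket of nodes. Without heuristics, Haeupler et al. [2025] prove that alternating after every edge is instance-optimal on positively weighted multigraphs. We know of no earlier tradeoff between reversals and expansions.

Our proofs borrow two ideas. The lower bound follows the pattern of pointer chasing in communication complexity [Nisan and Wigderson, 1993]. Its nested scales resemble the lower bounds for multi-pass linear programming in the plane [Chan and Chen, 2007; Assadi et al., 2019]. Our task is to encode the pointers in consistent heuristics while keeping $VC$ small. The algorithm for integer costs searches for a cost threshold under an expansion budget, as IBEX does [Helmert et al., 2019]. IBEX pays a logarithmic factor in expansions, whereas here that factor appears only in the number of reversals.

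## 3 Terminology and Notation

We follow Chen et al. [2017]. A problem instance consists of a finite directed graph with non-negative edge costs, states $start$ and $goal$, and non-negative heuristics $h_F$ and $h_B$. Distances are written $d(u,v)$, and $C^*=d(start,goal)$.

$I_{AD}$ is the set of solvable instances with $h_F(u)\le d(u,goal)$ and $h_B(u)\le d(start,u)$ for all $u$. $I_{CON}$ is the subset in which $h_F(u)\le c(u,v)+h_F(v)$ and $h_B(v)\le c(u,v)+h_B(u)$ for every edge $(u,v)$. The *degree* of an instance is its largest in-degree or out-degree. An instance is *integral* if its costs and finite heuristic values are integers. Logarithms are to base 2 unless marked.

An algorithm begins with the forward path $(start)$ and the backward path $(goal)$. It may expand any path it has generated, in that path's direction, which generates all one-edge extensions with their costs. We then say that the last state of the path has been expanded in that direction. The algorithm may evaluate both heuristics on any generated state, and has no other access to the instance. It is *admissible* if it solves every instance in $I_{AD}$ optimally. A randomized admissible algorithm is a distribution over deterministic ones.

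The Must-Expand Graph $G_{MX}(I)$ has two vertices $u_F,u_B$ for each state $u$. It has an edge $(u_F,v_B)$ exactly when
$$\max\{d(start,u)+h_F(u),\ d(v,goal)+h_B(v),\ d(start,u)+d(v,goal)\}<C^*.$$
$VC$ is the size of its smallest vertex cover. A run has *covered* $I$ once, for every such edge, it has expanded $u$ forward or $v$ backward.

**Theorem 1** [Eckerle et al., 2017; Chen et al., 2017]. *Every admissible algorithm covers each $I\in I_{CON}$ before halting. NBS is admissible and covers $I$ within $VC$ iterations.*

In one iteration, NBS selects an open forward path and an open backward path, and then expands both. The pair minimizes $lb$, the maximum of the two $f$-values and the sum of the two path costs. NBS stops when this minimum reaches the cost of its best solution.

**Definition 1.** A *reversal* is a pair of consecutive expansions in opposite directions. $N_A(I)$ and $R_A(I)$ are the numbers of expansions and reversals that $A$ makes until it has covered $I$. For randomized $A$ they denote expectations.

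Every expansion up to that moment is counted, whether or not it helps to cover $I$.

## 4 Instances that Force Reversals

We construct a forward tree and a backward tree, joined by one edge. The numbers seen in each tree tell which branch to follow in the other.

Fix integers $b\ge2$ and $m,n\ge1$, and let $H=3(4b)^{nm}$. For each $q\ge1$ we define a random instance $J_q$. Sections 5 and 6 use only $J_1$.

**The graph.** Let $z_{-1}=start$ and $z_0=goal$. For $i=1,\dots,nq$, *block* $P_i$ belongs to *tier* $e=\lceil i/n\rceil$. It is a complete $b$-ary tree of height $em$ rooted at $z_{i-2}$, and $z_i$ is one of its leaves, chosen uniformly and independently. Non-root states are named by their block and their position in it.

The odd blocks and $start$ form the *forward tree*, directed away from $start$. The even blocks and $goal$ form the *backward tree*, directed towards $goal$. One more edge, the *bridge*, joins $z_{nq-1}$ and $z_{nq}$ and is directed from the forward tree to the backward tree. There is a unique solution path, which we call the *spine*.

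**The labels.** Every state receives a triple $(\alpha,\beta,f)$. Both $start$ and $goal$ receive $(0,0,H)$.

Levels $1,\dots,m$ of each block are *coding levels*. The $nm$ coding levels of a tier, taken block by block from top to bottom, have *units*
$$\sigma=\frac{H}{4b},\ \frac{H}{(4b)^2},\ \dots,\ 3 .$$
On a coding level with unit $\sigma$, child number $j\in\{0,\dots,b-1\}$ receives its parent's triple plus
$$\begin{aligned}&\sigma\cdot(3b-2j,\ b-1+3j,\ j)&&\text{in an odd block,}\\&\sigma\cdot(b-1+3j,\ 3b-2j,\ j)&&\text{in an even block.}\end{aligned}\tag{1}$$
On other levels a child copies its parent's triple.

There is one exception, and it couples the two trees. On level 1 of $P_i$, the increment is added to the triple of $z_{i-1}$, instead of that of the parent $z_{i-2}$. If $P_i$ is the first block of a tier $e\ge2$, then $(0,0,H-3)$ is added as well.

List the triples of the spine in the following order: $z_0$, the non-root spine states of $P_1$, those of $P_2$, and so on. Each triple in this *chain* is computed from the previous one, so all coordinates are non-decreasing along it. An increment (1) lowers $f-\alpha-\beta$ by $(4b-1)\sigma$. By induction, on a coding level with unit $\sigma$,
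$$f-\alpha-\beta=\sigma.\tag{2}$$
Put $\alpha^*=\alpha(z_{nq})+2$ and $\beta^*=\beta(z_{nq})+2$. The last unit is 3, so $\alpha^*+\beta^*=f(z_{nq})+1$.

**Costs and heuristics.** Let $g=\alpha$ in the forward tree and $g=\beta$ in the backward tree. A tree edge costs $g(\text{child})-g(\text{parent})$. The bridge $(x,y)$ costs $\alpha^*+\beta^*-g(x)-g(y)$, so that $C^*=\alpha^*+\beta^*$. In the forward tree, $h_F=f-g$ and $h_B=g$. In the backward tree, $h_B=f-g$ and $h_F=g$.

For example, take $b=n=2$ and $m=q=1$. The children of $start$ have $(g,f)=(144,192)$ and $(96,216)$, whichever of them is $z_1$. The children of $goal$ reveal $z_1$, but say nothing about $z_2$:

| $(g,f)$ of $z_1$ | $(g,f)$ of the children of $goal$ |
|---|---|
| $(144,192)$ | $(42,192)$ and $(36,195)$ |
| $(96,216)$ | $(114,216)$ and $(108,219)$ |

**Lemma 2.** *Every outcome of $J_q$ has the following properties.*

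*(a) It is an integral instance in $I_{CON}$ of degree $b$, and $C^*\le2qH$.*

*(b) The endpoints of the bridge form an edge of $G_{MX}$.*

*(c) $VC\le7nm\,b^{m(q-1)}$, and $VC\le nm+2$ if $q=1$.*

*(d) If $q=1$, all edge costs are positive and NBS halts within $4(nm+2)$ expansions.*

*Proof.* (a) Since the chain is non-decreasing, $g$ and $f$ never decrease from parent to child. Also $f\ge g$. Hence costs and heuristics are non-negative, and both heuristics are consistent on tree edges. On the bridge, $f(x)<C^*$ gives
$$h_F(x)<C^*-g(x)=c(x,y)+h_F(y),$$
and $h_B$ is symmetric. As $h_F(goal)=h_B(start)=0$, both heuristics are admissible. The increments (1) raise $f$ along the chain by less than $H/4$ per tier, so $C^*\le qH+qH/4+1\le 2qH$.

(b) Every spine state has $\alpha<\alpha^*$, $\beta<\beta^*$ and $f<C^*$. In particular, $g(x)+g(y)<C^*$.

(c) Let $S$ consist of the forward-tree states with $g<\alpha^*$ and $f<C^*$, and the backward-tree states with $g<\beta^*$ and $f<C^*$.

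A backward-tree state $u$ is either unreachable from $start$ or satisfies $d(start,u)+h_F(u)=C^*$. Together with the symmetric fact, this shows that every edge $(u_F,v_B)$ of $G_{MX}$ has $u$ in the forward tree and $v$ in the backward tree. Both have $f<C^*$, and $g(u)+g(v)<\alpha^*+\beta^*$, so one of them is in $S$. Thus $VC\le|S|$.

Let $w$ be a spine state on a coding level of the last tier, with unit $\sigma$. Summing the later increments of the chain gives
$$C^*-f(w)\le1+\frac{(b-1)\sigma}{4b-1}\le\sigma .$$
By (2), the positive numbers $\alpha^*-\alpha(w)$ and $\beta^*-\beta(w)$ therefore have sum at most $2\sigma$. A sibling of $w$ with a larger number $j$ has $f\ge f(w)+\sigma$. A sibling with a smaller number has $g\ge g(w)+2\sigma$. So no sibling of $w$ is in $S$, and neither is any descendant of a sibling.

A block of the last tier thus contributes at most $m-1$ states above level $m$, and one subtree of height $m(q-1)$. This is at most $m-2+2b^{m(q-1)}$ non-root states. A block of tier $e<q$ has at most $2b^{me}$ states, and $\sum_{e<q}2b^{me}\le4b^{m(q-1)}$. Multiplying by $n$ and adding $start$ and $goal$ gives both bounds.

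(d) When $q=1$, every level is a coding level, so all tree edges have positive cost. The bridge costs at least 4.

NBS only selects pairs with $lb\le C^*$, because the spine supplies such a pair until the solution is found. All labels are multiples of 3 and $C^*$ is not. So a selected pair is either an edge of $G_{MX}$, or includes a path that has crossed the bridge and ends on the spine. In both cases the iteration expands a state of $S$. Paths are unique, so each state is expanded at most once per direction. There are therefore at most $2|S|\le2(nm+2)$ iterations. ∎

**Theorem 3.** *For every admissible algorithm $A$,*
$$\mathbb E\,R_A(J_q)\ \ge\ nq-1-4\sum_{e=1}^{q}\frac{\mathbb E\,N_A(J_e)}{b^{me}}.$$

*Proof.* By averaging we may assume that $A$ is deterministic. Consider its run up to and including the first expansion of an endpoint of the bridge. By Lemma 2(b), the instance is not covered earlier. During this part of the run, each tree is searched only in its own direction.

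Call the largest $i$ for which $z_i$ has been expanded the *record*. Its first value is at most 0 and its last is at least $nq-1$. Since $z_i$ is generated only after $z_{i-2}$ is expanded, the record grows by one or two at a time. If it grows by one, the expansions that set the old and new records have opposite directions, so a reversal lies between them. If it grows by two, to $i$, then $z_i$ is expanded before $z_{i-1}$. We call this a *skip at $i$*. Thus
$$\text{reversals}+2\cdot\text{skips}\ \ge\ nq-1.\tag{3}$$

A *guess at $i$* is the first expansion of a leaf of $P_i$, if it is made when neither $z_{i-1}$ nor $z_i$ has previously been expanded. Let $P_i$ be in tier $e$, so that it has $L=b^{me}$ leaves. Condition on $z_1,\dots,z_{i-1}$. Until $z_{i-1}$ or $z_i$ is expanded, $A$ sees nothing beyond $P_1,\dots,P_i$, and the conditioning fixes the labels of these blocks.

Imagine reporting every leaf of $P_i$ as a dead end, until $A$ is about to expand $z_{i-1}$, halts, or has tried all the leaves. Let $y_1,\dots,y_k$ be the distinct leaves it tries, in order. This list does not depend on $z_i$, and the real run agrees with the imagined one until it expands $z_{i-1}$ or $z_i$. So a skip at $i$ has probability $k/L$, while the expected number of guesses at $i$ is
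$$\sum_{a=1}^k\Bigl(1-\frac{a-1}{L}\Bigr)\ge\frac k2 .$$
Removing the conditioning gives
$$\Pr[\text{skip at }i]\le2b^{-me}\,\mathbb E[\text{guesses at }i].\tag{4}$$

Finally, build $J_e$ and $J_q$ from the same $z_1,\dots,z_{ne}$. Their first $ne$ blocks have the same labels. Hence $A$ makes the same expansions on both, up to and including its first expansion of $z_{ne-1}$ or $z_{ne}$. All guesses in tier $e$ have been made by then, and $J_e$ is not covered earlier. The number of guesses in tier $e$ is therefore at most $N_A(J_e)$. Summing (4) over all blocks and substituting in (3) completes the proof. ∎

The proof uses admissibility only to ensure that the bridge is found. If work is counted until termination, it applies to every black-box front-to-end algorithm that outputs a solution path, including algorithms that assume consistency.

For $q=1$ the edges may also be made undirected. Each increment (1) raises $\alpha$ and $\beta$ by at least as much as $f$, so $f-g$ changes across a tree edge by at most the cost of that edge. For the same reason $0<C^*-f(x)\le\alpha^*-g(x)\le c(x,y)$ on the bridge, and hence $0\le h_F(x)-h_F(y)\le c(x,y)$. The case of $h_B$ is symmetric. The heuristics thus remain consistent, $G_{MX}$ is unchanged, and the proof of Theorem 3 still applies.

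## 5 LNBS: NBS with Lookahead

Theorem 3 suggests that reversals can be saved only by exploring blindly. The algorithm LNBS($m$) does just that. It runs NBS on a cache of expansions, and fills the cache before it leaves a frontier.

In Algorithm 1, $\bar D$ is the direction opposite to $D$. To *fetch* a state in a direction is to expand it and store the result, unless this has already been done. LNBS returns the same answer as NBS, so it is admissible.

**Algorithm 1: LNBS($m$)**

1. Set $D\leftarrow F$.
2. For each iteration of NBS, let $x_F,x_B$ be the last states of the selected paths.
   1. Fetch $x_D$ in direction $D$.
   2. If $x_{\bar D}$ has not been fetched in direction $\bar D$:
      - In direction $D$, fetch every state within $m-1$ edges of a state that NBS has so far selected in that direction.
      - Set $D\leftarrow\bar D$, and fetch $x_D$ in direction $D$.
   3. Complete the iteration from the cache.

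**Theorem 4.** *On every $I\in I_{CON}$ of degree at most $b$, LNBS($m$) has*
$$N\le2(1+b+\dots+b^{m-1})\,VC\qquad\text{and}\qquad R\le\lceil VC/m\rceil .$$

*Proof.* By Theorem 1, the instance is covered within $VC$ iterations. Every state fetched by then is within $m-1$ edges of one of the at most $2VC$ selected states. This gives the first bound.

Suppose the algorithm leaves direction $D$ in iteration $i$. A path selected in direction $D$ in iteration $i+a$ extends, by at most $a$ edges, a path selected by iteration $i$. For $a\le m-1$, its last state is therefore in the cache. So changes of direction are at least $m$ iterations apart. ∎

## 6 The Tradeoff Between Reversals and Expansions

We now show that the lookahead of LNBS is asymptotically the best possible use of extra expansions.

**Definition 2.** For $b\ge2$ and $\rho\ge2$, the *reversal rate* $\tau_b(\rho)$ is the infimum of the numbers $\tau$ for which some admissible algorithm has $N\le\rho\,VC$ and $R\le\tau\,VC+O(1)$ on all instances in $I_{CON}$ of degree at most $b$.

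**Theorem 5.** *For every integer $m\ge1$,*
$$\tau_b(\rho)\ge\frac1m-\frac{4\rho}{b^m},$$
*and $\tau_b(\rho)\le1/m$ whenever $\rho\ge2(1+b+\dots+b^{m-1})$. In particular, $\tau_b(\rho)$ is always positive, and for fixed $b$,*
$$\tau_b(\rho)=\frac{1+o(1)}{\log_b\rho}\qquad\text{as }\rho\to\infty .$$

*Proof.* The upper bound is Theorem 4. For the lower bound, Theorem 3 and Lemma 2(c) with $q=1$ give
$$\tau(nm+2)+O(1)\ \ge\ n-1-\frac{4\rho(nm+2)}{b^m}.$$
Divide by $nm$ and let $n\to\infty$. The resulting bound is positive for large $m$.

For the asymptotic formula, take $m=1+\lfloor\log_b(\rho/4)\rfloor$ in the upper bound and $m=\lceil\log_b\rho+2\log_b\log_b\rho\rceil$ in the lower bound. ∎

A fixed limit on reversals has an exponential price.

**Corollary 6.** *Let $A$ be admissible and never make more than $r$ reversals. For all $b\ge2$ and integers $\nu\ge r+4$ there is an $I\in I_{CON}$ of degree $b$, with $VC\le\nu$, on which NBS halts within $4\nu$ expansions and*
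$$N_A(I)\ge\tfrac14\,b^{\lfloor(\nu-2)/(r+2)\rfloor}.$$
*Conversely, for $r\ge1$, LNBS($\lceil\nu/r\rceil$) has $R\le r$ and $N\le4\nu\,b^{\nu/r}$ on every instance in $I_{CON}$ of degree at most $b$ with $VC\le\nu$.*

*Proof.* Take $q=1$, $n=r+2$ and $m=\lfloor(\nu-2)/n\rfloor$. Theorem 3 gives $\mathbb E\,N_A(J_1)\ge b^m/4$, so some outcome attains this value. Lemma 2 gives the other properties of that outcome. The converse follows from Theorem 4. ∎

If the degree is unbounded, lookahead no longer helps. LNBS(1) merely reorders the two expansions within iterations of NBS, and has $N\le2VC$ and $R\le VC$. No weaker guarantee in terms of $VC$ saves more than a constant number of reversals.

**Corollary 7.** *Let $A$ be admissible, and suppose that $N_A\le\varphi(VC)$ on $I_{CON}$ for some function $\varphi$. Then for every integer $\nu\ge3$ there is an $I\in I_{CON}$ with $VC\le\nu$ and $R_A(I)>\nu-4$.*

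*Proof.* Apply Theorem 3 with $q=m=1$, $n=\nu-2$ and $b>4\max_{a\le\nu}\varphi(a)$. ∎

## 7 Fewer Reversals with Integer Costs

The solution cost of $J_1$ is exponential in $nm$. In this section we determine how many reversals are needed when costs are smaller.

At any moment of a search, let $g_F(u)$ be the least cost of a path from $start$ to $u$ on which all states but the last have been expanded forward. State $u$ is *open* forward if $g_F(u)<\infty$ and $u$ has not been expanded forward. Let $f_F=g_F+h_F$, and define the backward notions symmetrically. Put
$$LB=\min_{u,v}\max\{f_F(u),f_B(v),g_F(u)+g_B(v)\},\qquad UB=\min_w\bigl(g_F(w)+g_B(w)\bigr).$$
Here $u$ ranges over the states open forward and $v$ over those open backward, and an empty minimum is $\infty$. These values can be computed from stored edges without further expansions. The next lemma collects standard facts.

**Lemma 8.** *(a) On $I_{AD}$, $\min\{LB,UB\}\le C^*\le UB$.*

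*(b) On $I_{CON}$, if a state is open with values $(g,f)$, then at every earlier moment some state was open in the same direction with values at most $g$ and $f$. Hence $LB$ never decreases.*

*(c) An instance in $I_{CON}$ is covered if and only if $LB\ge C^*$.*

*Proof.* (a) Clearly $UB\ge C^*$. On an optimal solution $w_0,\dots,w_k$, let $w_i$ be the first state not expanded forward ($i=k$ if there is none). Let $w_j$ be the last state not expanded backward ($j=0$ if there is none). Then $g_F$ is exact up to $w_i$, and $g_B$ is exact from $w_j$ on. If $j\le i$, then $UB\le C^*$. Otherwise the open pair $(w_i,w_j)$ shows that $LB\le C^*$.

(b) On the path that defines $g$, take the first state that was unexpanded at the earlier moment, and use consistency.

(c) An open pair witnessing $LB<C^*$ is an uncovered edge. Conversely, given an uncovered edge, the first unexpanded states on optimal paths to its two ends witness $LB<C^*$. ∎

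Our algorithm uses two operations. A *step* expands both states of an open pair attaining $LB$, and has *size* 1.

The operation Batch($C,k$) has size $k$. It repeats the following $k$ times in the forward direction: among the open states with $f<C$, if there are any, expand one of least $g$. It then does the same in the backward direction. The batch *succeeds* if $LB\ge C$ afterwards, and otherwise *fails*.

An operation of size $k$ causes at most $2k$ expansions and two reversals. We call it *productive* if its expansions are the endpoints of $k$ disjoint edges of $G_{MX}$. No state is expanded twice in one direction, so all these edges form a matching. Therefore
$$\text{the total size of the productive operations is at most }VC.\tag{5}$$

**Lemma 9.** *On $I_{CON}$, a step begun with $LB<C^*$ is productive. So is a failed batch with $C\le C^*$.*

*Proof.* The first claim is immediate. After a failed batch, some open pair $(u,v)$ witnesses $LB<C$. By Lemma 8(b), each of the $k$ forward choices had a candidate with $f<C$ and $g\le g_F(u)$. So $k$ such states were expanded, and the same holds backward with $g_B(v)$. Since $g_F(u)+g_B(v)<C\le C^*$, each of these forward states is adjacent in $G_{MX}$ to each of these backward states. ∎

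Without heuristics, the familiar doubling argument now applies.

**Corollary 10.** *For $0<\varepsilon\le1$, some admissible algorithm has $N\le(2+\varepsilon)VC$ and $R=O(\varepsilon^{-1}\log(2+VC))$ on all solvable instances with $h_F=h_B=0$.*

*Proof.* Until $UB\le LB$, call Batch($\infty,1+\lfloor\varepsilon W/2\rfloor$), where $W$ is the total size of the earlier batches. Then return $UB$. As $f=g$, the proof of Lemma 9 shows that each batch that leaves the instance uncovered is productive. Before the batch that completes the cover, an uncovered edge extends the matching, so $W+1\le VC$. Hence $N\le2(W+1)+\varepsilon W\le(2+\varepsilon)VC$. The bound on $R$ holds because $W$ grows geometrically. ∎

With heuristics we must also choose $C$. A low threshold makes little progress per reversal, and a threshold above $C^*$ may waste the whole batch. Algorithm 2, Batched NBS, adjusts the threshold in such a way that it rarely exceeds $C^*$.

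**Algorithm 2: BNBS($p$)**

For $\ell=1,2,4,8,\dots$, run the following *stage*.

1. Perform $p^2\ell$ steps.
2. For $k=1,2,4,8,\dots$, run the following *epoch*. Set $\Delta\leftarrow1$ and perform $8p\ell$ *probes*, each as follows:
   - Set $C\leftarrow LB+\Delta$.
   - Call Batch($C,k$) until a call succeeds or $p$ calls have failed.
   - If a call succeeded, the probe succeeds and $\Delta\leftarrow2\Delta$. Otherwise it fails and $\Delta\leftarrow\lceil\Delta/2\rceil$.

Before every step and probe, return $UB$ if $UB\le LB$. Otherwise, if $LB\ge2^\ell$, move on to the next stage.

**Theorem 11.** *Let $0<\varepsilon\le1$ and $p=\lceil26/\varepsilon\rceil$. BNBS($p$) is admissible. On every integral $I\in I_{CON}$, and for every $K\ge\max\{2,C^*\}$, it has*
$$N\le(2+\varepsilon)VC\qquad\text{and}\qquad R=O\!\left(\varepsilon^{-2}\log K\cdot\log\Bigl(1+\frac{VC}{\log K}\Bigr)\right).$$

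*Proof.* Every step and probe makes a new expansion, so the algorithm halts. By Lemma 8(a) it returns $C^*$. By Lemma 8(b,c), to bound $N$ and $R$ it suffices to count the steps and probes begun with $LB<C^*$. We consider only those.

*Probes in one epoch.* The increment $\Delta$ is a power of two. A success raises $LB$ by at least $\Delta$, so $\Delta\le LB+1\le2^\ell$ at the start of each probe.

Call a probe *high* if $C>C^*$. By integrality, a probe with $\Delta=1$ is not high. Suppose a probe with increment $\delta\ge2$ is high. From then on $C^*-LB<\delta$, so a success with increment $\delta$ completes the cover. Consequently the increment can return to $\delta$ only through a success with increment $\delta/2$, and two such successes also complete the cover. Each of the values $2,4,\dots,2^\ell$ is therefore used by at most two high probes. The number of high probes in the epoch is thus $n_h\le2\ell$.

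Among the other probes of the epoch, let $n_s$ succeed and $n_f$ fail. Since $\log\Delta\le\ell$ before the last probe,
$$n_s\le n_f+n_h+\ell+1\le n_f+4\ell.\tag{6}$$

*Expansions.* Let $M$ be the total size of the epoch's productive batches. By Lemma 9, $M\ge pk\,n_f$. An unproductive batch either belongs to a high probe or is the last batch of a successful probe. So the unproductive batches have total size at most
$$k(n_s+p\,n_h)\le M/p+6p\ell k.\tag{7}$$

If the epoch completes all its probes, then (6) gives $8p\ell\le2n_f+6\ell$. Hence $n_f\ge p\ell$ and $M\ge p^2\ell k$.

An epoch with batch size $k$ directly follows either a complete epoch with batch size $k/2$ or the $p^2\ell$ steps of its stage. This predecessor has productive size $M'\ge p^2\ell k/2$, so (7) is at most $(M+12M')/p$. Different epochs have different predecessors. By (5), the total unproductive size is at most $13VC/p$. Thus $N\le2(1+13/p)VC\le(2+\varepsilon)VC$.

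*Reversals.* Let $M_\ell$ be the productive size of stage $\ell$, and let $x=p^2\ell$. If the stage reaches no epoch, it consists of $M_\ell\le x$ steps. If it reaches $E\ge1$ epochs, then $M_\ell\ge x2^{E-1}$, and it has at most $x+8xE$ operations. In both cases it has at most $17x\log(1+M_\ell/x)$ operations.

Let $\lambda=\log K$. A stage $\ell\ge2$ begins only when $LB\ge2^{\ell/2}$, so the stages we count have $\ell\le2\lambda$. Summing over these powers of two,
$$R\le34p^2\sum_{\ell\le2\lambda}\ell\log(1+M_\ell/\ell).$$
If $VC\le\lambda$, the sum is $O(\sum_\ell M_\ell)=O(VC)$, which is $O(\lambda\log(1+VC/\lambda))$. If $VC>\lambda$, use
$$\log(1+M_\ell/\ell)\le\log(1+VC/\lambda)+\log(2\lambda/\ell).$$
Both $\sum\ell$ and $\sum\ell\log(2\lambda/\ell)$ are $O(\lambda)$, and the bound follows. ∎

One might hope to replace the product of the two logarithms by their sum. The tiers of $J_q$ rule this out, because they force a new search for the threshold at each scale of $VC$.

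**Theorem 12.** *For every $\rho\ge2$ there are $\gamma>0$ and $\nu_0$ with the following property. Let $A$ be admissible, with $N_A\le\rho\,VC$ on all integral instances in $I_{CON}$ of degree 2. Let $\nu\ge\nu_0$ and $K\ge\log^2\nu$. Then one of these instances has $VC\le\nu$, $C^*\le K$ and*
$$R_A\ge\gamma\log K\cdot\log\Bigl(1+\frac{\nu}{\log K}\Bigr).$$

*Proof.* Let $b=2$, and fix $m$ with $2^m\ge56\rho m$. By Lemma 2(c),
$$\frac{4\,\mathbb E\,N_A(J_e)}{2^{me}}\le\frac{28\rho nm}{2^m}\le\frac n2$$
for every $e$. Theorem 3 therefore gives $\mathbb E\,R_A(J_q)\ge nq/2-1$. Choose
$$n=\min\left\{\left\lfloor\frac{\log(\sqrt K/6)}{3m}\right\rfloor,\left\lfloor\frac{\nu}{7m}\right\rfloor\right\},\qquad q=1+\left\lfloor\frac1m\log\frac{\nu}{7nm}\right\rfloor .$$
For large enough $\nu_0$ we have $n\ge4$. Lemma 2(c) gives $VC\le\nu$. Since $H=3\cdot8^{nm}\le\sqrt K/2$ and $q\le\log\nu\le\sqrt K$, Lemma 2(a) gives $C^*\le K$.

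With constants depending only on $\rho$, we have $n=\Theta(\min\{\log K,\nu\})$ and $q=\Theta(1+\log(\nu/n))$. Whether $\nu\le\log K$ or $\nu>\log K$, it follows that $nq=\Omega(\log K\cdot\log(1+\nu/\log K))$. ∎

For $q>1$ these instances contain edges of cost zero, which the model permits. They can be removed at the price of a factor $Q=nmq^2+1$ in $C^*$. In each of $J_1,\dots,J_q$, multiply $g$, $f$ and $C^*$ by $Q$, and add each state's depth in its tree to its $g$ and $f$. A forward depth and a backward depth sum to less than $Q$, so $G_{MX}$ is unchanged. Depths do not depend on the choice of the $z_i$, so Theorem 3 still holds.

## 8 Conclusion

This paper shows that the frequent alternation of NBS is a necessary part of its guarantee. With consistent heuristics and unrestricted costs, every black-box front-to-end search with a constant expansion factor needs linearly many reversals in the worst case, and simple lookahead gives the asymptotically best rate. With integer costs and heuristics, BNBS keeps a factor of $2+\varepsilon$ with a number of reversals that is polylogarithmic in $C^*$ and $VC$.

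Like the guarantee for NBS, our upper bounds do not count work done after the cover is complete. The optimal number of reversals for $K<\log^2\nu$, and the practical performance of BNBS, remain to be determined.
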